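# The Minimax Rate of Sparse Preference Learning for Every Dimension and Reward Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $k$-sparse linear reward in $\mathbb R^d$ from $n$ pairwise comparisons, in the sparse random utility model of Yao, He and Gastpar (2025). They state the rate $(k/n)\log(d/k)$, with upper and lower bounds that differ by a factor exponential in the reward range $R$. We determine the minimax risk over worst-case designs up to a universal constant. The result holds for all $n$, $R$ and $2\le k\le d$, and for every link whose Fisher information decreases away from the origin. For the Bradley–Terry–Luce model with unit noise level and $R\ge1$, put $N=ne^{-R}$. The risk has order $\log^2(e/N)$ for $N\le1$, order $N^{-1/2}$ for $1\le N\le k^2$, and order $(k/N)\log(e\min\{d/k,N/k^2\})$ for $N\ge k^2$. In particular, the rate stops depending on $d$ once $d$ is large. It is attained by a min-max estimator built from weighted Pearson residuals, and $k$ need not be known. In contrast, the error of the $\ell_0$-constrained maximum likelihood estimator can diverge while the minimax risk tends to zero.

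## 1 Introduction

### 1.1 Motivation

Reward models are commonly fitted to pairwise comparisons, which are costly to collect and often fewer than the features. Yao et al. (2025) therefore assume that only $k$ of the $d$ features affect the reward. In their model the parameter has norm at most $B$, feature differences have norm at most $L$, and the noise level is $\sigma$. Their main result says that the minimax error has order $(k/n)\log(d/k)$ and is attained by $\ell_0$-constrained maximum likelihood.

Two questions remain. The first concerns the reward range $R=BL/\sigma$, which they treat as a constant. In the Bradley–Terry–Luce (BTL) model, their upper bound carries a factor $e^{2R}$ and their lower bound a factor $e^{-R}$. Similar gaps appear in the non-sparse theory (Shah et al., 2016; Zhu et al., 2023). Already for $R$ of order $\log n$, such bounds do not decide whether consistent estimation is possible.

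The second concerns the dimension. Bounded feature differences force the Gram matrix to have trace at most $L^2$, so only a few features can vary much. It is then unclear whether one must pay for a search through all $d$ features, even when $R$ is fixed.

### 1.2 Contribution

We answer both questions with one formula, given in (2) below.

- **Minimax lower bound.** We prove a lower bound with a universal constant and no condition on the sample size (Theorem 3.1). We also show that the lower bound of Yao et al. cannot hold for every design, as they state it (Proposition 3.2).
- **Matching upper bound.** A new estimator attains this rate on every design (Theorem 3.3), also when $k$ is unknown (Corollary 3.5). It needs neither log-concavity nor a rank condition.
- **A convex estimator.** An unweighted version of the method is a convex program, which is optimal or nearly so in several regimes (Theorem 3.6).
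- **Explicit rates.** We evaluate the formula for the BTL and Thurstone–Mosteller (TM) models (Corollary 4.1), and show that maximum likelihood does not attain it (Proposition 4.2).

**Table 1.** Error in $\|\cdot\|_\Sigma^2$ for the BTL model over worst-case designs. Here $\sigma=1$ and $N=ne^{-R}$. The last three rows assume $R\ge1$.

| Regime | Yao et al. (2025) | This paper |
|---|---|---|
| $R$ fixed | $O\big(\frac kn\log\frac dk\big)$ | $\Theta\big(\min\{\frac1{\sqrt n},\frac kn\log(e+\min\{\frac dk,\frac n{k^2}\})\}\big)$ |
| $N\ge k^2$ | $O\big(e^{2R}\frac kn\log\frac dk\big)$ | $\Theta\big(e^{R}\frac kn\log(e\min\{\frac dk,\frac N{k^2}\})\big)$ |
| $1\le N\le k^2$ | as above | $\Theta\big(e^{R/2}/\sqrt n\big)$ |
| $N\le1$ | as above | $\Theta\big(\log^2(e/N)\big)$ |

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

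### 2.1 Problem Formulation

**Sparse random utility model (RUM).** Comparison $i$ presents two alternatives with deterministic features $x_{0,i},x_{1,i}\in\mathbb R^d$. Their difference $x_i=x_{0,i}-x_{1,i}$ satisfies $\|x_i\|_2\le L$. A *design* is a matrix $X\in\mathbb R^{n\times d}$ with such rows. The labels $y_i\in\{0,1\}$ are independent, with

$$
P(y_i=0)=F(u_i(\theta^*)),\qquad u_i(\theta)=\frac{\langle x_i,\theta\rangle}{\sigma},\qquad
\theta^*\in\Theta_{B,k}=\{\theta:\|\theta\|_2\le B,\ \|\theta\|_0\le k\}. \tag{1}
$$

The reward gaps $u_i(\theta)$ lie in $[-R,R]$, where $R=BL/\sigma$. The link $F$ is known and satisfies $F(t)=1-F(-t)$. We assume that on $[-R,R]$ it is continuously differentiable, with $0<F<1$ and $F'>0$. The BTL model uses the logistic function, and the TM model the standard normal distribution function.

**Performance measure.** Let $\Sigma=X^\top X/n$ and $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. The minimax risk of a design, and its worst case over designs, are

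$$
\mathfrak M(X)=\inf_{\hat\theta}\sup_{\theta^*\in\Theta_{B,k}}\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2,\qquad \mathfrak M=\sup_X\mathfrak M(X).
$$

### 2.2 Fisher Information and the Rate Function

One comparison with gap $t$ has Fisher information

$$
I(t)=\frac{F'(t)^2}{F(t)(1-F(t))}.
$$

This function is even. Let $I_{\min}$ be its minimum on $[-R,R]$. For real $D\ge1$, put

$$
h_k(D)=\begin{cases}D,& D\le k,\\ k\log\big(e\min\{D,d\}/k\big),& D\ge k.\end{cases}
$$

Then $h_k(D)$ is nondecreasing in $D$ and in $k$, and $h_k(D)/D$ is nonincreasing in $D$. Our rate is

$$
\boxed{\ \varepsilon_k^2=\max_{0\le\rho\le R}\ \max_{1\le D\le d}\ \min\left\{\frac{\rho^2}{D},\ \frac{h_k(D)}{n\,I(R-\rho)}\right\}.\ } \tag{2}
$$

Let $\varepsilon_0^2$ be the same expression with $D$ fixed at $1$. Thus $0<\varepsilon_0\le\varepsilon_1\le\dots\le\varepsilon_d$.

The formula expresses a trade-off. Comparisons with gap $R-\rho$ close to $R$ carry little information. However, they force the features to be almost parallel to the parameter, which leaves room for a variation of only order $\rho$. Spreading this variation over $D$ features gives $e^{\Theta(h_k(D))}$ hypotheses at squared distance of order $\rho^2/D$.

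## 3 Minimax Theory of Sparse Preference Learning

Section 3.1 gives the lower bound and Section 3.2 the estimators. The proofs are collected in Appendix B.

### 3.1 Minimax Lower Bound

**Assumption 3.1 (Decreasing information).** The function $I$ is nonincreasing on $[0,R]$.

The BTL and TM links satisfy this for every $R$ (Appendix B.5). The upper bounds do not use it.

**Theorem 3.1 (Minimax lower bound).** *Under Assumption 3.1, for all $n\ge1$, $2\le k\le d$ and $B,L,\sigma>0$, there is a design $X$ with*

$$
\mathfrak M(X)\ge c\,\sigma^2\varepsilon_k^2 .
$$

See Appendix B.1 for the proof.

Theorem 3.1 of Yao et al. (2025) asserts a lower bound of order $(k/n)\log(d/k)$ for *every* nonsingular $\Sigma$, once $n$ exceeds a threshold depending on its smallest eigenvalue. Their proof multiplies sparse vectors by a whitening matrix, which need not preserve sparsity. The next result, with $d/k$ large, shows that the assertion itself fails. This is why we take the worst case over designs.

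**Proposition 3.2 (Full rank does not force a logarithm).** *For $d\ge 2k$ there is a nonsingular $\Sigma$ with the following property. For infinitely many $n$, some design with Gram matrix $\Sigma$ satisfies $\mathfrak M(X)\le 96\sigma^2k/(nI_{\min})$.*

See Appendix B.4 for the proof.

### 3.2 Upper Bounds

Both of our estimators use the Pearson residual

$$
\psi(t,y)=\frac{\mathbb 1\{y=0\}-F(t)}{\sqrt{F(t)(1-F(t))}} .
$$

At the true gap it has mean zero and variance one. Write $\varphi=\arcsin\sqrt F$. Then $\varphi'=\sqrt I/2$, $\psi(t,0)=\cot\varphi(t)$ and $\psi(t,1)=-\tan\varphi(t)$. Hence, for every link and both labels,

$$
-\partial_t\psi(t,y)\ge\tfrac12\sqrt{I(t)}. \tag{3}
$$

#### 3.2.1 Pearson Min-Max Estimator

Put $\varepsilon=2\varepsilon_k$. If $R\le2\varepsilon$, set $\hat\theta_k=0$. Otherwise, let $\bar t$ denote the projection of $t$ onto $\mathcal T=[-(R-2\varepsilon),R-2\varepsilon]$, and define the weights

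$$
W_0=\sqrt n\,\varepsilon_0,\qquad W(v)=\min\left\{W_0,\ \varepsilon\sqrt{\frac{n}{h_k(v^2/\varepsilon^2)}}\right\}\quad(v\ge\varepsilon).
$$

For $t,t'\in\mathcal T$, we measure the evidence that a label $y$ gives for $t'$ against $t$ by

$$
g(t,t',y)=\min\{a(t,t')\,\psi(t,y),\ 48W_0^2\},\qquad a(t,t')=(t'-t)\,W\!\left(R-\tfrac12|t+t'|\right).
$$

The estimator selects the parameter whose strongest challenger is weakest:

$$
\hat\theta_k\in\arg\min_{\theta\in\Theta_{B,k}}\Gamma(\theta),\qquad
\Gamma(\theta)=\max_{\theta'\in\Theta_{B,k}}\left\{\sum_{i=1}^n g\big(\bar u_i(\theta),\bar u_i(\theta'),y_i\big)-\frac{n\|\theta'-\theta\|_\Sigma^2}{64\sigma^2}\right\}. \tag{4}
$$

Both extrema exist by continuity and compactness. Like $\ell_0$-constrained maximum likelihood, (4) involves a search over supports, and we make no claim of computational efficiency.

**Theorem 3.3 (Upper bound for every design).** *In model (1), for every design, every $1\le k\le d$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

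$$
\|\hat\theta_k-\theta^*\|_\Sigma^2\le C\sigma^2\big(\varepsilon_k^2+\varepsilon_0^2\log(1/\delta)\big). \tag{5}
$$

See Appendix B.2 for the proof. Integrating the tail in (5) and applying Theorem 3.1 gives our main result.

**Theorem 3.4 (Minimax rate).** *Under Assumption 3.1, for all $n\ge1$, $2\le k\le d$ and $B,L,\sigma>0$,*

$$
c\,\sigma^2\varepsilon_k^2\le\mathfrak M\le C\,\sigma^2\varepsilon_k^2 .
$$

*The constants do not depend on any parameter or on the link.*

**Remark 3.1.** The right side of (5) is at most $C\sigma^2(k\log(ed/k)+\log(1/\delta))/(nI_{\min})$. Theorem 3.2 of Yao et al. has $\omega^2/\gamma^2$ in place of $1/I_{\min}$, where $(\log F)'\le\omega$ and $-(\log F)''\ge2\gamma$ on $[-R,R]$. The information identity gives $2\gamma\le I\le\omega^2$, so $1/I_{\min}\le\omega^2/(4\gamma^2)$. Hence (5) is never worse than their bound, up to a universal constant.

**Corollary 3.5 (Unknown sparsity).** *There is an estimator that does not depend on $k$ and satisfies (5), with a larger universal constant, for every $k$ and every $\theta^*\in\Theta_{B,k}$.*

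See Appendix B.3 for the proof.

#### 3.2.2 Convex Pearson Estimator

By (3), the loss

$$
\mathcal L_P(\theta)=-\sum_{i=1}^n\int_0^{u_i(\theta)}\psi(t,y_i)\,dt
$$

is convex on the ball $\|\theta\|_2\le B$ for every link. In the BTL model it is the exponential loss of boosting. Let $\hat\theta_P$ minimize it over this ball.

**Theorem 3.6 (Rate of the convex estimator).** *For every design and every $\theta^*$ with $\|\theta^*\|_2\le B$,*

$$
\mathbb E\|\hat\theta_P-\theta^*\|_\Sigma^2\le\sigma^2\min\left\{\frac{8R}{\sqrt{nI_{\min}}},\ \frac{16\operatorname{rank}(\Sigma)}{nI_{\min}}\right\}.
$$

See Appendix B.4 for the proof. In the BTL model with $R\ge1$, this bound is within a factor $O(R)$ of the minimax rate when $1\le ne^{-R}\le k^2$. It is optimal when $k=d$ and $ne^{-R}\ge d^2$.

## 4 Results for the BTL and TM Models

Let $\ell=\min\{R,1\}$ in the BTL model and $\ell=\min\{R,1/R\}$ in the TM model. Define the effective sample size $N=n\ell^2I(R)$. For $R\ge1$ it has order $ne^{-R}$ in the BTL model and $ne^{-R^2/2}/R$ in the TM model.

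**Corollary 4.1 (Three regimes).** *In both models, for all $n\ge1$, $2\le k\le d$ and $B,L,\sigma>0$,*

$$
\mathfrak M\asymp\sigma^2\ell^2\times
\begin{cases}
\min\{R/\ell,\ \log(e/N)\}^2,& N\le1,\\[2pt]
N^{-1/2},&1\le N\le k^2,\\[2pt]
\dfrac kN\log\!\Big(e\min\Big\{\dfrac dk,\dfrac N{k^2}\Big\}\Big),&N\ge k^2.
\end{cases}
$$

See Appendix B.5 for the proof.

**Remark 4.1.** Sparsity improves the worst-case rate only when $k$ is below $\sqrt N$. In that case, the number of features that matter is $\min\{d,N/k\}$. So even for fixed $R$, the rate $(k/n)\log(d/k)$ can be too large by an unbounded factor. It has the right order when, for example, $N\ge kd$ and $d\ge2k$.

A sharper analysis of maximum likelihood could not give these rates.

**Proposition 4.2 (Maximum likelihood is not minimax).** *In the BTL model with $L=\sigma=1$, there is a sequence of instances with $n\to\infty$, $k\asymp n^{4/5}$ and any $d\ge k$, for which $\mathfrak M\asymp n^{-1/10}$. On these instances, for all possible labels, every maximizer $\hat\theta$ of the likelihood over $\Theta_{B,k}$ satisfies $\|\hat\theta-\theta^*\|_\Sigma^2\ge c\log^2n$.*

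See Appendix B.6 for the proof. The likelihood spends its norm budget on fitting noise in balanced comparisons, and so it underestimates the large gaps.

## 5 Related Works

The closest work is Yao et al. (2025), whose model and loss we keep. It builds on the non-sparse bounds of Shah et al. (2016) and Zhu et al. (2023). The rate $(k/n)\log(ed/k)$ is classical in sparse linear regression (Raskutti et al., 2011; Verzelen, 2012), where it is known that special designs can be easier. Rigollet and Tsybakov (2011) combine sparsity with an $\ell_1$ constraint. Abramovich and Grinshtein (2016) treat generalized linear models, with constants depending on curvature bounds. Li, Yi and Neykov (2025) characterize minimax rates in exponential families through local entropy. Their result applies to each BTL design, but its constants depend on the range of the natural parameter, and it leaves the entropy to be computed.

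The dependence on the parameter norm has mostly been studied without sparsity. Hazan et al. (2014) show that fast rates for proper logistic learning incur an exponential factor. The confidence sets of Faury et al. (2020) lead to a single factor $e^R$, at the price of logarithms and powers of $R$. Li and Xu (2026) show that the unconstrained BTL likelihood estimator is nearly minimax above a design-dependent sample size. For Gaussian designs the dependence on the norm is polynomial, and Chen and Mazumdar (2026) determine it. Dimension-free $n^{-1/2}$ rates under Euclidean constraints are classical; see Shamir (2015) for the squared loss.

Our methods also have precedents. Estimation by pairwise tests goes back to Le Cam and Birgé. The form of (4) follows the truncated min-max estimator of Audibert and Catoni (2011) and $\rho$-estimation (Baraud et al., 2017). The exponential loss was linked to the logistic model by Friedman et al. (2000), and Vuffray et al. (2016) exploit its unit-variance score for Ising models. Lemma B.4 uses a weighted union bound over models, as in Birgé and Massart (2001). The ingredients we add are the gap-dependent weights, the geometric Lemma B.3, and the summation over all scales without logarithmic loss.

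## 6 Conclusion and Future Work

We have determined the worst-case minimax risk of the sparse RUM in all of its parameters, up to a universal constant. Three questions remain open here: the sharp dependence on $R$ when $k=1$, a characterization for each individual design with constants free of $R$, and the best rate achievable in polynomial time when $N\gg k^2$.

## References

- Abramovich, F. and Grinshtein, V. (2016). Model selection and minimax estimation in generalized linear models. *IEEE Trans. Inf. Theory* 62.
- Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Ann. Statist.* 39.
- Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.
- Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.
- Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.
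- Faury, L., Abeille, M., Calauzènes, C. and Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
- Friedman, J., Hastie, T. and Tibshirani, R. (2000). Additive logistic regression: a statistical view of boosting. *Ann. Statist.* 28.
- Hazan, E., Koren, T. and Levy, K. (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT*.
- Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Li, Y. and Xu, H. (2026). Error bounds for statistical estimators in BTL model with parametric multivariate utility functions. arXiv:2609.26326.
- Li, Y., Yi, G. and Neykov, M. (2025). Minimaxity and efficiency in exponential family regression: from star-shaped to convex constraints. arXiv:2503.10794.
- Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory* 57.
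- Rigollet, P. and Hütter, J.-C. (2023). High-dimensional statistics. arXiv:2310.19244.
- Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* 39.
- Sampford, M. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.
- Shah, N. et al. (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR* 17.
- Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. *JMLR* 16.
- Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* 6.
- Vuffray, M., Misra, S., Lokhov, A. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*.
- Yao, Y., He, L. and Gastpar, M. (2025). Leveraging sparsity for sample-efficient preference learning: a theoretical perspective. *ICML*. arXiv:2501.18282.
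- Zhu, B., Jordan, M. and Jiao, J. (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.

## Appendix A Conventions and Standard Tools

Appendices B.1–B.6 prove the results of the main text, and B.7–B.10 prove the lemmas. Replacing $x_i$ by $x_i/L$ and $\theta$ by $L\theta/\sigma$, we assume throughout that $L=\sigma=1$ and $B=R$. We write $\Theta=\Theta_{R,k}$, $h=h_k$ and $\|\cdot\|=\|\cdot\|_2$. The standard basis vectors are $\mathbf e_j$, and $\eta_i$ are independent Rademacher signs. For $\Delta\in\mathbb R^d$, we abbreviate $\Delta_i=\langle x_i,\Delta\rangle$.

We use four known results. For the first two, see Ledoux and Talagrand (1991).

**(T1) Symmetrization and contraction.** The expected supremum of a centered sum of independent terms is at most twice the corresponding Rademacher average. If each $\phi_i$ is $\lambda_i$-Lipschitz and $T\subset\mathbb R^n$ is bounded, then
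$$\mathbb E\sup_{t\in T}\sum_i\eta_i\phi_i(t_i)\le\mathbb E\sup_{t\in T}\sum_i\eta_i\lambda_it_i.$$
A Rademacher average is at most $\sqrt{\pi/2}$ times the Gaussian one.

**(T2) Gaussian concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $x>0$ with probability at most $e^{-x^2/2}$.

**(T3) Talagrand's inequality** (a consequence of Klein and Rio, 2005, Theorem 1.1). Let $Z$ be the supremum of a separable family of sums of independent centered terms. Suppose each term is at most $b$ in absolute value and each sum has variance at most $V$. Then $Z\le2\mathbb EZ+\sqrt{2Vx}+4bx$ with probability at least $1-e^{-x}$.

**(T4) Sparse packing** (Rigollet and Hütter, 2023, Lemma 4.14). For integers $1\le s\le p/8$, there are $M$ vectors in $\{0,1\}^p$, each with exactly $s$ ones, whose pairwise Hamming distances are at least $s/2$, with $\log M\ge\frac s8\log(1+\frac p{2s})$.

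## Appendix B Proofs

### B.1 Proof of Theorem 3.1

By Assumption 3.1, $F'=\sqrt{I\,F(1-F)}$ is nonincreasing on $[0,R]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we get for $0\le t\le t'\le R$

$$
\mathrm{KL}\big(\mathrm{Ber}(F(t'))\,\|\,\mathrm{Ber}(F(t))\big)\le\frac{(F(t')-F(t))^2}{F(t)(1-F(t))}\le I(t)(t'-t)^2. \tag{6}
$$

**Two hypotheses.** Let $\rho$ attain the maximum defining $\varepsilon_0$. Take every $x_i=\mathbf e_1$, and consider the parameters $(R-\rho)\mathbf e_1$ and $(R-\rho+\varepsilon_0)\mathbf e_1$. Both lie in $\Theta$ because $\varepsilon_0\le\rho$. By (6), their divergence is at most $nI(R-\rho)\varepsilon_0^2\le1$. Le Cam's method gives $\mathfrak M(X)\ge c\varepsilon_0^2$.

Moreover,
$$\tfrac R2\sqrt{I(R/2)}\le\int_0^{R/2}\sqrt I=2\big(\varphi(R/2)-\tfrac\pi4\big)\le\tfrac\pi2 .$$
Choosing $\rho=R/2$ in the definition of $\varepsilon_0$ therefore gives $\varepsilon_0^2\ge R^2/(\pi^2n)$.

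Now let $(\rho,D)$ attain the maximum in (2), and let $C_0\ge32$ be a universal constant fixed below. If $D>n$, then $\varepsilon_k^2\le R^2/n\le\pi^2\varepsilon_0^2$. If $h(D)\le C_0$, then $\varepsilon_k^2\le C_0\varepsilon_0^2$. In both cases we are done.

**Many hypotheses.** It remains to treat $C_0<h(D)\le D\le n$. Put $p=\lfloor D\rfloor-1$ and $s=\min\{k-1,\lfloor p/8\rfloor\}$. Then $p\ge D/2$ and $\min\{k,D\}/32\le s\le\min\{k,D\}$. So the packing in (T4) has $\log M\ge c_1h(D)$ for a universal $c_1\in(0,1]$. Fix $C_0$ so that $c_1C_0\ge4\log2$.

Assign to each comparison an index $j(i)\in\{1,\dots,p\}$, using each index between $n/(2p)$ and $2n/p$ times. Define $\alpha>0$ by $\alpha^2s/p=c_1\varepsilon_k^2/8$. For $w$ in the packing, and for $w=0$, set

$$
x_i=\sqrt{1-\rho/R}\;\mathbf e_{p+1}+\sqrt{\rho/R}\;\mathbf e_{j(i)},\qquad
\theta_w=R\sqrt{1-\rho/R}\;\mathbf e_{p+1}+\alpha\sqrt{R/\rho}\;\sum_{j\le p}w_j\mathbf e_j .
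$$

Then $\|x_i\|=1$ and $\|\theta_w\|_0\le k$. Also $s\alpha^2\le D\varepsilon_k^2\le\rho^2$, so $\|\theta_w\|^2\le R^2-R\rho+s\alpha^2R/\rho\le R^2$.

The gaps are $u_i(\theta_w)=R-\rho+\alpha w_{j(i)}$. Distinct members of the packing therefore satisfy
$$\|\theta_w-\theta_{w'}\|_\Sigma^2\ge\frac{\alpha^2s}{4p}=\frac{c_1\varepsilon_k^2}{32}.$$
By (6) and (2),

$$
\mathrm{KL}(P_{\theta_w}\|P_{\theta_0})\le\frac{2ns\alpha^2}pI(R-\rho)\le\frac{c_1h(D)}4\le\frac{\log M}4 .
$$

By Fano's inequality, every test among the $M$ hypotheses has average error probability at least $1/2$. Hence $\mathfrak M(X)\ge c\varepsilon_k^2$. ∎

### B.2 Proof of Theorem 3.3

If $R\le2\varepsilon$, the error is at most $R^2\le16\varepsilon_k^2$. Assume from now on that $R>2\varepsilon$. We need two lemmas, proved in B.7 and B.8.

**Lemma B.1 (Properties of the statistic).** *Let $t,t'\in\mathcal T$, $y\in\{0,1\}$ and $v=R-|t|$.*

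1. *$|\psi(t,y)|\le8W(v)/v$.*
2. *The map $t'\mapsto g(t,t',y)$ is Lipschitz with constant $4W(v)|\psi(t,y)|$.*
3. *$|g(t,t',y)|\le48W_0^2$ and $g(t,t',y)+g(t',t,y)\ge(t-t')^2/8$.*
4. *If $P(Y=0)=F(u)$ with $|u|\le R$ and $\bar u=t$, then $\mathbb E\psi(t,Y)^2\le1$, $\mathbb Eg(t,t',Y)\le0$ and $\mathbb Eg(t,t',Y)^2\le W_0^2(t'-t)^2$.*

Write $u_i=u_i(\theta^*)$ and $g_i(\Delta)=g(\bar u_i,\overline{u_i+\Delta_i},y_i)$. Define

$$
K_r=\{\Delta\in\Theta-\theta^*:\|\Delta\|_\Sigma\le r\},\qquad Z_r=\sup_{\Delta\in K_r}\sum_i\big(g_i(\Delta)-\mathbb Eg_i(\Delta)\big).
$$

**Lemma B.2 (Local complexity).** *For every $r\ge\varepsilon$, $\mathbb EZ_r\le Cn\varepsilon r$.*

Let $\Delta=\hat\theta_k-\theta^*$. Projection onto $\mathcal T$ moves a gap by at most $2\varepsilon$, so $(\overline{u_i+\Delta_i}-\bar u_i)^2\ge\Delta_i^2/2-16\varepsilon^2$. In (4), use each of $\hat\theta_k$ and $\theta^*$ as the challenger of the other. Lemma B.1(3) gives

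$$
2\Gamma(\theta^*)\ge\Gamma(\theta^*)+\Gamma(\hat\theta_k)\ge\frac n{32}\|\hat\theta_k-\theta^*\|_\Sigma^2-2n\varepsilon^2. \tag{7}
$$

It remains to bound $\Gamma(\theta^*)$. Put $x=\log(1/\delta)$, and for $j\ge0$ let $r_j=2^j\varepsilon$ and $t_j=x+j+1$. Apply (T3) to $Z_{r_j}$ with $b=96W_0^2$ and $V=W_0^2nr_j^2$. Since $\sum_je^{-t_j}\le\delta$, with probability at least $1-\delta$ we have, for all $j$,

$$
Z_{r_j}\le Cn\varepsilon r_j+W_0r_j\sqrt{2nt_j}+384W_0^2t_j\le\frac{nr_j^2}{256}+C(n\varepsilon^2+W_0^2x).
$$

The second step uses the AM–GM inequality and $W_0^2(j+1)\le n\varepsilon r_j$.

Given any $\Delta\in\Theta-\theta^*$, take the smallest $j$ with $\|\Delta\|_\Sigma\le r_j$. Then $r_j^2\le\varepsilon^2+4\|\Delta\|_\Sigma^2$. Since $\mathbb Eg_i(\Delta)\le0$,

$$
\sum_ig_i(\Delta)-\frac n{64}\|\Delta\|_\Sigma^2\le Z_{r_j}-\frac n{64}\|\Delta\|_\Sigma^2\le C(n\varepsilon^2+W_0^2x).
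$$

Thus $\Gamma(\theta^*)\le Cn(\varepsilon_k^2+\varepsilon_0^2x)$, and (7) gives (5). ∎

### B.3 Proof of Corollary 3.5

We use a selection rule of Goldenshluger–Lepski type. Let $k_j$ be the largest $k'\in\{1,\dots,d\}$ with $\varepsilon_{k'}^2\le2^j\varepsilon_0^2$. Here $j\ge0$ ranges over the integers for which $k_j$ exists, up to the first one with $k_j=d$. Write $\vartheta_j=\hat\theta_{k_j}$ and $r_j^2=C_12^{j+1}\varepsilon_0^2$, where $C_1$ is the constant in (5). Output $\vartheta_{\hat j}$, where $\hat j$ minimizes

$$
\mathrm{crit}(j)=2r_j+\max_{l\ge j}\big(\|\vartheta_j-\vartheta_l\|_\Sigma-2r_l\big)_+ .
$$

Suppose $\theta^*$ is $k$-sparse, and let $j^*$ be the first index with $k_{j^*}\ge k$. Then $r_{j^*}^2\le4C_1\varepsilon_k^2$. Put $z=\varepsilon_0\sqrt{C_1\log(1/\delta)}$, and apply (5) to $\vartheta_l$ with failure probability $\delta e^{-2^l}$. With probability at least $1-\delta$, we have $\|\vartheta_l-\theta^*\|_\Sigma\le r_l+z$ for all $l\ge j^*$.

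On this event, $\mathrm{crit}(\hat j)\le\mathrm{crit}(j^*)\le2r_{j^*}+2z$. If $\hat j\ge j^*$, then $r_{\hat j}\le r_{j^*}+z$. If $\hat j<j^*$, then $\|\vartheta_{\hat j}-\vartheta_{j^*}\|_\Sigma\le4r_{j^*}+2z$. In either case, $\|\vartheta_{\hat j}-\theta^*\|_\Sigma\le5r_{j^*}+3z$. ∎

### B.4 Proofs of Theorem 3.6 and Proposition 3.2

The vector $\psi^*=(\psi(u_i(\theta^*),y_i))_{i\le n}$ has mean zero and identity covariance. Let $\hat\theta$ minimize $\mathcal L_P$ over a compact subset of the ball that contains $\theta^*$, and put $\Delta=\hat\theta-\theta^*$. Taylor's formula and (3) give

$$
\tfrac14\sqrt{I_{\min}}\,\|X\Delta\|^2\le\langle\psi^*,X\Delta\rangle. \tag{8}
$$

**Theorem 3.6.** The right side of (8) is at most $2R\|X^\top\psi^*\|$, whose mean is at most $2R\sqrt n$. This gives the first bound. The right side is also at most $\|P\psi^*\|\,\|X\Delta\|$, where $P$ projects onto the column space of $X$. Since $\mathbb E\|P\psi^*\|^2=\operatorname{rank}(\Sigma)$, the second bound follows. ∎

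**Proposition 3.2.** Let $A\in\mathbb R^{2k\times d}$ be a Vandermonde matrix with distinct nodes, scaled so that its rows have norm at most one. Any $2k$ of its columns are independent. So there is $\beta\in(0,1]$ with $\|A\Delta\|\ge\beta\sqrt d\,\|\Delta\|$ for all $2k$-sparse $\Delta$.

Let $X_1$ contain $m$ copies of each row of $A$, and let $X_2$ contain $m$ copies of each $\beta\mathbf e_j$. Stack them to form $X$. The Gram matrix $\Sigma=(A^\top A+\beta^2\mathrm{Id})/(2k+d)$ is nonsingular and does not depend on $m$.

Minimize $\mathcal L_P$ over $\Theta$. Then $\Delta$ is $2k$-sparse, so $\|X_2\Delta\|\le\|X\Delta\|/\sqrt d$. Let $P_1,P_2$ project onto the column spaces of the two blocks, viewed as subspaces of $\mathbb R^n$. They have ranks $2k$ and $d$, and

$$
\langle\psi^*,X\Delta\rangle\le\big(\|P_1\psi^*\|+\|P_2\psi^*\|/\sqrt d\big)\|X\Delta\| .
$$

By (8), $\mathbb E\|X\Delta\|^2\le32(2k+1)/I_{\min}\le96k/I_{\min}$. ∎

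### B.5 Proof of Corollary 4.1

**The two links.** Let $t\ge0$. In the BTL model, $I(t)=F(t)(1-F(t))\asymp e^{-t}$, and $I$ is decreasing. In the TM model, Mills' ratio gives $I(t)\asymp(1+t)e^{-t^2/2}$. The normal hazard rate $\lambda$ satisfies $\lambda'<1$ (Sampford, 1953), so $(\log I)''(t)=\lambda'(t)+\lambda'(-t)-2<0$. Being even and log-concave, $I$ is nonincreasing for $t\ge0$. Thus Theorem 3.4 applies to both links.

For $0\le b\le R/\ell$, put $q_b=I(R-b\ell)/I(R)\ge1$. We claim that

$$
c\,e^{b/4}\le q_b\le C\,e^b. \tag{9}
$$

This is immediate for BTL, and for TM with $R\le1$. For TM with $R>1$, put $\rho=b/R$. Then $q_b\asymp\frac{1+R-\rho}{1+R}\,e^{b-\rho^2/2}$. The fraction lies in $[1/(1+b),1]$ and $\rho^2\le b$, which proves (9).

**The maximum over $D$.** Let $\chi(y)=\max_{1\le D\le d}\min\{y/D,h(D)\}$. Since $h(D)\le D$, we have $\chi(y)\le\min\{y,\sqrt y\}$. For $1\le y\le k^2$, the choice $D=\sqrt y$ gives $\chi(y)=\sqrt y$. For $y\ge k^2$,

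$$
\chi(y)\asymp k\log\big(e\min\{d/k,\,y/k^2\}\big).
$$

For the upper bound here, note that $y/D\le k$ when $D\ge y/k$, and use the monotonicity of $h$ otherwise. For the lower bound, take $D=\min\{d,\sqrt y\}$. These formulas imply $\chi(zy)\le C\sqrt z\,\chi(y)$ for $y,z\ge1$.

**The maximum over $\rho$.** Substituting $\rho=b\ell$ in (2),

$$
\varepsilon_k^2=\ell^2\max_{0\le b\le R/\ell}f(b),\qquad f(b)=\max_{1\le D\le d}\min\Big\{\frac{b^2}D,\frac{h(D)}{Nq_b}\Big\}=\frac{\chi(Nq_bb^2)}{Nq_b}.
$$

Suppose $N\ge1$. Then $f(1)\ge c\chi(N)/N$, and $f(b)\le\chi(N)/N$ for $b\le1$. For $b\ge1$, (9) gives $f(b)\le Cb\,q_b^{-1/2}\chi(N)/N\le C\chi(N)/N$. This proves the last two cases.

Suppose $N\le1$, and put $\Lambda=\log(e/N)$. We always have $f(b)\le b^2\le(R/\ell)^2$. For $b\le4\Lambda$ we have $f(b)\le16\Lambda^2$. For $b>4\Lambda$,
$$f(b)\le b/\sqrt{Nq_b}\le Cb\,e^{(4\Lambda-b)/8}\le C\Lambda.$$
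Conversely, take $D=1$ and $b=\min\{\Lambda/2,R/\ell\}$. Then $1/(Nq_b)\ge ce^{\Lambda-b}\ge cb^2$, so $f(b)\ge cb^2$. ∎

### B.6 Proof of Proposition 4.2

Let $m$ be a large odd integer, and set $n=2m^5$, $k=m^4+1$ and $R=4\log m$. Then $N\asymp m$, so Corollary 4.1 gives $\mathfrak M\asymp m^{-1/2}\asymp n^{-1/10}$.

Use the row $\mathbf e_j$ exactly $n_j=m$ times for each $j<k$, and the row $\mathbf e_k$ exactly $n_k=m^5$ times. Let $\theta^*=R\mathbf e_k$. The likelihood depends only on the first $k$ coordinates. These coordinates of $\hat\theta$ therefore maximize it over the whole ball of radius $R$ in $\mathbb R^k$. Let $S_j$ count the labels equal to $0$ among the rows $\mathbf e_j$. The optimality conditions give $\lambda\ge0$ such that the coordinates of $\hat\theta$ satisfy

$$
S_j-n_jF(\hat\theta^{(j)})=\lambda\hat\theta^{(j)}\qquad(j\le k).
$$

For $j<k$, since $m$ is odd and $F'\le1/4$,
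$$\tfrac12\le|S_j-m/2|\le(\lambda+m/4)\,|\hat\theta^{(j)}|.$$
Squaring and summing over $j<k$ gives $m^2/2\le(\lambda+m/4)R$. Hence $\lambda\ge m^2/(4R)$ once $R\le m$.

If $\hat\theta^{(k)}\ge R/2$, the equation for $j=k$ gives $m^5e^{-\hat\theta^{(k)}}\ge\lambda R/2\ge m^2/8$. So in all cases $\hat\theta^{(k)}\le\log(8m^3)$. Therefore $\|\hat\theta-\theta^*\|_\Sigma^2\ge\frac12\log^2(m/8)$. ∎

### B.7 Proof of Lemma B.1

The function $W$ is continuous, piecewise smooth and nonincreasing, and $vW(v)$ is nondecreasing. Hence $|W'(v)|\le W(v)/v$ almost everywhere, and $W(v/2)\le2W(v)$ for $v\ge2\varepsilon$. We also have

$$
\sqrt{I(R-v)}\ge1/W(v)\qquad(\varepsilon\le v\le R). \tag{10}
$$

To see this, take $\rho=v$ and $D=\min\{d,v^2/\varepsilon^2\}$ in (2). The first term of the minimum is at least $\varepsilon^2>\varepsilon_k^2$, so the second is at most $\varepsilon_k^2$. This gives $I(R-v)\ge h(v^2/\varepsilon^2)/(n\varepsilon^2)$. The same argument with $D=1$ gives $I(R-v)\ge1/(n\varepsilon_0^2)$.

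Call $R-|t|$ the *depth* of $t$, and let $m=R-|t+t'|/2$ be the depth of the midpoint. Then $m\ge2\varepsilon$, $m\ge v/2$ and $m\ge|t'-t|/2$.

**Part 1.** Points of $[|t|,|t|+v/2]$ have depth at least $v/2\ge\varepsilon$. By (10),

$$
\frac\pi2-\varphi(|t|)\ge\frac12\int_{|t|}^{|t|+v/2}\sqrt I\ge\frac v{4W(v/2)}\ge\frac v{8W(v)} .
$$

Since $|\psi(t,y)|\le\tan\varphi(|t|)\le1/(\pi/2-\varphi(|t|))$, the claim follows. Taking $t=0$, where $|\psi|=1$, we also obtain $R\le8W_0$.

**Part 2.** Almost everywhere,
$$|\partial_{t'}a(t,t')|\le W(m)+\frac{|t'-t|\,W(m)}{2m}\le2W(m)\le4W(v).$$
Truncation does not increase a Lipschitz constant.

**Part 3.** On the middle half of the segment from $t$ to $t'$, the depth is at least $m-|t'-t|/4\ge m/2$. By (3) and (10),

$$
a(t,t')\psi(t,y)+a(t',t)\psi(t',y)=W(m)(t'-t)\big(\psi(t,y)-\psi(t',y)\big)\ge\frac{W(m)(t'-t)^2}{4W(m/2)}\ge\frac{(t'-t)^2}8 .
$$

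This proves the second claim when neither term is truncated.

Next we show that $a(t,t')\psi(t,y)\ge-16W_0^2$. If $|\psi(t,y)|\le1$, the product is at most $2RW_0\le16W_0^2$ in absolute value. If $|\psi(t,y)|>1$, then $\psi(t,y)$ and $t$ have opposite signs. The product is then negative only if $t'-t$ has the sign of $t$, which forces $|t'-t|\le v$. In that case Part 1 bounds its absolute value by $8W_0^2$.

It follows that $|g|\le48W_0^2$. If at least one term is truncated, the sum is at least $32W_0^2\ge R^2/2\ge(t-t')^2/8$.

**Part 4.** If $u=t$, then $\psi(t,Y)$ has mean zero and second moment one. Otherwise, by symmetry, assume $u>t=R-2\varepsilon$. Compared with the case $u=t$, probability moves from the value $\psi(t,1)\le-1$ to the value $\psi(t,0)\in(0,1]$. So $\mathbb E\psi\ge0$ and $\mathbb E\psi^2\le1$. Also $a(t,t')\le0$, because $t$ is the right endpoint of $\mathcal T$. In both cases $\mathbb Eg\le a\,\mathbb E\psi\le0$. Finally, $|g|\le W_0|t'-t||\psi|$. ∎

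### B.8 Proof of Lemma B.2

Let $v_i=R-|\bar u_i|$, $W_i=W(v_i)$ and $\xi_i=|\psi(\bar u_i,y_i)|$. By Lemma B.1, $\mathbb E\xi_i^2\le1$ and $\xi_i\le8W_i/v_i$. Symmetrization, followed by contraction given the labels, yields

$$
\mathbb EZ_r\le8\,\mathbb E\sup_{\Delta\in K_r}\sum_i\eta_iW_i\xi_i\Delta_i . \tag{11}
$$

We use two further lemmas, proved in B.9 and B.10. The first says that a comparison at depth $v_i$ behaves as if the reward range were of order $v_i$.

**Lemma B.3 (Reduction of the range).** *There are deterministic vectors $\tilde x_i\in\mathbb R^{d+1}$, numbers $b_i\ge0$, and a map $\Delta\mapsto\tilde\Delta$ from $K_r$ to the $(2k+1)$-sparse vectors in the unit ball of $\mathbb R^{d+1}$, such that*

$$
\Delta_i=\langle\tilde x_i,\tilde\Delta\rangle,\qquad\|\tilde x_i\|\le14v_i+7b_i,\qquad\sum_ib_i^2\le nr^2 .
$$

**Lemma B.4 (Multiscale sparse width).** *Let $s\ge1$ and $\tau>0$. Let $M_0,\dots,M_J$ be matrices with $p$ columns such that, for each $j$, either $p\le se^{2^{j+1}}$ or $\|M_j\|_F^2\le\tau se^{2^{j+1}}$. Let $\mathcal K$ be a set of $s$-sparse vectors $w$ with $\|w\|\le1$ and $\sum_j\|M_jw\|^2\le V$. Then, for independent standard Gaussian vectors $G_j$,*

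$$
\mathbb E\sup_{w\in\mathcal K}\sum_j2^{-j/2}\langle G_j,M_jw\rangle\le21\sqrt{s(V+\tau)} .
$$

We split the sum in (11) into two parts.

**Comparisons for which sparsity is not needed.** Let $A=\{i:b_i>v_i\text{ or }v_i^2\le k\varepsilon^2\}$. If $b_i>v_i$, then $W_i\|\tilde x_i\|\le21\varepsilon\sqrt n\,b_i$. For the other $i\in A$, we have $h(v_i^2/\varepsilon^2)=v_i^2/\varepsilon^2$, so $W_i\|\tilde x_i\|\le21W_iv_i\le21\varepsilon^2\sqrt n$. Hence

$$
\mathbb E\sup_{\Delta\in K_r}\sum_{i\in A}\eta_iW_i\xi_i\Delta_i\le\mathbb E\Big\|\sum_{i\in A}\eta_iW_i\xi_i\tilde x_i\Big\|\le\Big(\sum_{i\in A}W_i^2\|\tilde x_i\|^2\Big)^{1/2}\le30n\varepsilon r . \tag{12}
$$

**The remaining comparisons.** For $i\notin A$, we have $\|\tilde x_i\|\le21v_i$ and $h(v_i^2/\varepsilon^2)\ge k$. Partition these indices into the groups

$$
A_j=\{i\notin A:\ 2^jk\le h(v_i^2/\varepsilon^2)<2^{j+1}k\},\qquad j\ge0 .
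$$

For $i\in A_j$, we have $W_i\le\lambda_j:=\varepsilon\sqrt{n/(2^jk)}$ and $\min\{d,v_i^2/\varepsilon^2\}\le ke^{2^{j+1}}$. By contraction, the expected supremum of the sum over $i\notin A$ in (11) is at most

$$
\mathcal E=\mathbb E\sup_{\Delta\in K_r}\sum_j\lambda_j\sum_{i\in A_j}\eta_i\xi_i\Delta_i<\infty .
$$

Put $V=\sup_{\Delta\in K_r}\sum_{i\notin A}\xi_i^2\Delta_i^2$. For $i\in A_j$, we have $|\xi_i\Delta_i|\le(8W_i/v_i)\cdot21v_i\le168\lambda_j$. On this range the square is $336\lambda_j$-Lipschitz, so (T1) gives

$$
\mathbb EV\le nr^2+672\,\mathcal E .
$$

Now condition on the labels. Let $M_j$ have rows $\xi_i\tilde x_i$ for $i\in A_j$. Put $s=2k+1$, $p=d+1$ and $\tau=441\varepsilon^2\sum_i\xi_i^2$. If $d\le ke^{2^{j+1}}$, then $p\le se^{2^{j+1}}$. Otherwise, $v_i^2\le\varepsilon^2ke^{2^{j+1}}$ on $A_j$, and so $\|M_j\|_F^2\le\tau se^{2^{j+1}}$.

Lemma B.4 therefore applies, after passing from Rademacher to Gaussian multipliers. Averaging over the labels, with Jensen's inequality and $\mathbb E\tau\le441n\varepsilon^2$, gives

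$$
\mathcal E\le C\varepsilon\sqrt n\,\sqrt{\mathbb EV+\mathbb E\tau}\le C\varepsilon\sqrt n\,\sqrt{nr^2+\mathcal E}.
$$

Solving for $\mathcal E$ and using $r\ge\varepsilon$, we get $\mathcal E\le Cn\varepsilon r$. Together with (11) and (12), this proves the lemma. ∎

### B.9 Proof of Lemma B.3

Choose $\nu_i\in\{\pm1\}$ with $\nu_iu_i=|u_i|$, and put $z_i=\nu_ix_i-\theta^*/R$. Let $\Delta\in K_r$ and $\theta=\theta^*+\Delta$. The vectors $x_i$, $\theta^*/R$ and $\theta/R$ lie in the unit ball, and $R-|u_i|\le v_i$. Expanding the squares gives

$$
\|z_i\|^2\le\frac{2v_i}R,\qquad\|\nu_ix_i-\theta/R\|^2\le\frac{2(v_i+|\Delta_i|)}R .
$$

These two vectors differ by $\Delta/R$. Hence $\|\Delta\|^2/R\le8v_i+4|\Delta_i|$.

Put $\mu(\Delta)=\langle\theta^*,\Delta\rangle/R=\nu_i\Delta_i-\langle z_i,\Delta\rangle$. By the Cauchy–Schwarz and AM–GM inequalities,
$$|\mu(\Delta)|\le|\Delta_i|+v_i+\frac{\|\Delta\|^2}{2R}\le5v_i+3|\Delta_i|.$$
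So, for every $i$,

$$
|\mu(\Delta)|+\|\Delta\|^2/R\le13v_i+7|\Delta_i| . \tag{13}
$$

Let $\kappa$ be the maximum of the left side over the compact set $K_r$, attained at $\Delta^\circ$. If $\kappa=0$, then $K_r=\{0\}$ and the claim is trivial. Otherwise set

$$
b_i=|\Delta_i^\circ|,\qquad\tilde x_i=\nu_i\big(\kappa,\ \sqrt{R\kappa}\,z_i\big),\qquad\tilde\Delta=\Big(\frac{\mu(\Delta)}\kappa,\ \frac\Delta{\sqrt{R\kappa}}\Big).
$$

Then $\langle\tilde x_i,\tilde\Delta\rangle=\Delta_i$ and $\sum_ib_i^2\le nr^2$. The vector $\tilde\Delta$ is $(2k+1)$-sparse, and $\|\tilde\Delta\|^2\le(|\mu(\Delta)|+\|\Delta\|^2/R)/\kappa\le1$. Finally, $\|\tilde x_i\|^2\le\kappa^2+2\kappa v_i\le(\kappa+v_i)^2$, and (13) at $\Delta^\circ$ gives $\kappa\le13v_i+7b_i$. ∎

### B.10 Proof of Lemma B.4

**Large and small columns.** Write $M_{j,l}$ for column $l$ of $M_j$, and put $\alpha_j=\sqrt\tau\,e^{-2^j}$. If $p\le se^{2^{j+1}}$, let $Q_j$ contain all column indices. Otherwise, let $Q_j=\{l:\|M_{j,l}\|^2>\tau e^{-6\cdot2^j}\}$. In both cases,

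$$
|Q_j|\le se^{8\cdot2^j},\qquad\sum_{l\notin Q_j}\|M_{j,l}\|^4\le s\alpha_j^4 .
$$

**One support.** For $S\subset Q_j$ with $|S|\le s$, define

$$
U_{j,S}=\sup\left\{\frac{\langle G_j,M_jw\rangle}{\|M_jw\|+\alpha_j}:\ \|w\|\le1,\ \|w\|_0\le s,\ \operatorname{supp}(w)\cap Q_j\subset S\right\}\ge0 .
$$

Let $P$ project onto the span of the columns of $M_j$ indexed by $S$. For $l\notin Q_j$, put $Y_l=\langle G_j-PG_j,M_{j,l}\rangle$. This is a centered Gaussian variable with variance at most $\|M_{j,l}\|^2$. For $w$ as above, Hölder's inequality gives

$$
\langle G_j,M_jw\rangle=\langle PG_j,M_jw\rangle+\sum_{l\notin Q_j}w_lY_l\le\|PG_j\|\,\|M_jw\|+s^{1/4}\|Y\|_4 .
$$

We have $\mathbb E\|PG_j\|\le\sqrt s$ and $\mathbb E\|Y\|_4\le(3s)^{1/4}\alpha_j$. Hence $\mathbb EU_{j,S}\le3\sqrt s$. Since $U_{j,S}$ is 1-Lipschitz in $G_j$, integrating the tail in (T2) gives

$$
\mathbb E\exp\big(\tfrac14(U_{j,S}-3\sqrt s)_+^2\big)\le2 . \tag{14}
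$$

**All supports.** For $l\in\bigcup_jQ_j$, let $j(l)$ be the first $j$ with $l\in Q_j$. Give $l$ the cost $c_l=9\cdot2^{j(l)}$, and put $\mathrm{cost}(S)=\sum_{l\in S}c_l$. Then $\sum_le^{-c_l}\le s\sum_je^{-2^j}\le s$, so

$$
\sum_Se^{-\mathrm{cost}(S)}\le\prod_l(1+e^{-c_l})\le e^s .
$$

Define
$$\Xi_j=\max_{S\subset Q_j,\ |S|\le s}\Big\{\tfrac14(U_{j,S}-3\sqrt s)_+^2-\mathrm{cost}(S)\Big\}.$$
By (14) and Jensen's inequality, $\mathbb E\Xi_j\le\log(2e^s)\le2s$. For every such $S$, we have $U_{j,S}^2\le18s+8\Xi_j+8\,\mathrm{cost}(S)$.

**Summing the scales.** Fix $w\in\mathcal K$, and let $S_j=\operatorname{supp}(w)\cap Q_j$. Each of the at most $s$ indices in the support contributes at most $c_l\sum_{j\ge j(l)}2^{-j}\le18$ to $\sum_j2^{-j}\mathrm{cost}(S_j)$. Therefore

$$
\sum_j2^{-j}U_{j,S_j}^2\le\Xi:=180s+8\sum_j2^{-j}\Xi_j .
$$

The variable $\Xi$ does not depend on $w$, and $\mathbb E\Xi\le212s$. By the Cauchy–Schwarz inequality and $\sum_j\alpha_j^2\le\tau$,

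$$
\sum_j2^{-j/2}\langle G_j,M_jw\rangle\le\sum_j2^{-j/2}U_{j,S_j}\big(\|M_jw\|+\alpha_j\big)\le\sqrt{\Xi\,(2V+2\tau)} .
$$

Taking the supremum over $w$ and then the expectation proves the lemma, since $\sqrt{424}<21$. ∎
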